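# NestB: Sharp Limits of Preconditioning with Surrogate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking networks are trained with two approximations at once: a surrogate stands in for the gradient, and an adaptive preconditioner stands in for the curvature. Zhou et al. (2026) report that the resulting errors compound. We determine how much of this effect is unavoidable on strongly convex objectives. Suppose that the surrogate has relative error $\delta$, and that a preconditioner of condition number $\kappa$ matches the Hessian within a factor $\chi$. If either approximation is exact, the number of gradient queries needed grows at most logarithmically in $\kappa$. If $\delta>0$ and $\chi\ge2$, we prove that it grows as a positive power of $\kappa$, with optimal exponent

$$(1+o(1))\,\frac{\frac12\log\chi+\log\log(e/\delta)}{\log\chi+2\log(1/\delta)}$$

as $\delta\to0$, uniformly in $\chi$. For every $\delta<1$, the formula is correct up to an absolute constant factor. The lower bound holds for all randomized optimizers, and its instances can be realized by a single leaky integrate-and-fire neuron. The upper bound is attained by NestB, a deterministic method that balances plain and preconditioned steps at nested scales. Every fixed blend of momentum and preconditioning has exponent at least $1/2$.

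## 1. Introduction

The spike function has no useful derivative, so Spiking Neural Networks (SNNs) are usually trained with surrogate gradients (Neftci et al., 2019). The surrogate error is systematic. Larger batches do not remove it, and the surrogate field need not be the gradient of any function (Gygax & Zenke, 2025).

Spiking Transformers also rely on adaptive optimizers. Curvature differs greatly between the parameter blocks of a Transformer, and coordinatewise preconditioning compensates for this (Zhang et al., 2024). With exact gradients, a preconditioner that is correct within a constant factor removes all dependence on these differences of scale.

Zhou et al. (2026) argue that the two techniques interfere, and call this the *excessive noise problem*. They split the deviation of an update into an optimizer part and a surrogate part, and assume that the parts are nearly orthogonal. Their optimizer, AdaS, shrinks the first part by blending the adaptive update with momentum. Their regret analysis uses exact gradients, so it leaves two questions open. Can a better optimizer eliminate the interference? If not, how much of the benefit of preconditioning can be kept?

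We answer both questions for strongly convex objectives and surrogates of bounded relative error. The contributions are the following.

- We prove that **the two errors compound for every optimizer**. Each alone costs at most a logarithm of the condition number, while together they cost a power of it. This can happen in one spiking neuron, and exact orthogonality of the two deviations does not prevent it.

- We construct NestB, whose exponent asymptotically matches the lower bound. This gives a **sharp law** relating surrogate accuracy, preconditioner accuracy and training cost.

- We prove that **one fixed blend is not enough**. Such rules have exponent at least $1/2$ for every $\delta>0$, whereas the optimal exponent tends to zero with $\delta$ when $\chi$ is fixed.

## 2. Related Work

### 2.1. Surrogate and Inexact Gradients

Yin et al. (2019) justify straight-through estimators in a two-layer model by showing positive correlation with the population gradient. Relative error is a quantitative form of this property, and gradient descent tolerates any relative error below one (Polyak, 1987).

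Work on faster methods has concentrated on the unpreconditioned problem. Write $\kappa_f$ for its condition number. Kornilov et al. (2023) and Vasin et al. (2025) retain acceleration when the error is polynomially small in $\kappa_f$. The best upper bound we know has order $\sqrt{\kappa_f}+\delta^2\kappa_f$ up to logarithms, for $\delta$ bounded away from one (see the comparison in Tyurin et al., 2026). Vasin & Gasnikov (2026) use quadratics with fixed affine oracles to rule out full acceleration when $\delta\log\kappa_f\to\infty$. Their bound concerns methods that stay in the span of past answers, which preconditioned methods do not.

Changing variables by a preconditioner can increase the relative error from $\delta$ to $\delta\sqrt\kappa$. For fixed $\delta$ and $\chi$, these results therefore leave the exponent of $\kappa$ anywhere between zero and one.

### 2.2. Proximal Methods and Lower-Bound Techniques

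NestB uses Moreau envelopes (Moreau, 1965) and an accelerated inner iteration (Nesterov, 2004). Related multilevel ideas appear in Catalyst (Lin et al., 2015), recursive regularization (Allen-Zhu, 2018) and recursive preconditioning (Spielman & Teng, 2014). The ingredient needed here is a stage that passes a relative error bound to the next level without multiplying it.

Our lower bound arranges Nesterov's tridiagonal chains in a tree, so that the surrogate becomes a zero-chain in the sense of Carmon et al. (2020). The extension to randomized optimizers adapts the rotation argument of Chewi et al. (2023).

## 3. Methodology

### 3.1. Quantitative Definition of the Two Errors

Write $\|x\|_A^2=x^\top Ax$. Let $\mathcal F(A,B)$ be the set of functions $\phi$ for which $\phi-\frac12\|\cdot\|_A^2$ and $\frac12\|\cdot\|_B^2-\phi$ are convex. For twice differentiable $\phi$, this means $A\preceq\nabla^2\phi\preceq B$. Logarithms are natural. All proofs are in Appendix A.

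**Definition 3.1. (Instance).** Let $M\succ0$ be diagonal with condition number at most $\kappa$. An instance consists of an objective $f\in\mathcal F(M/\chi,M)$ and a surrogate. The surrogate answers a query $\theta$ with a vector $v$, possibly depending on earlier queries, such that

$$\|v-\nabla f(\theta)\|\le\delta\|\nabla f(\theta)\|.\tag{1}$$

In the notation of Zhou et al., (1) reads $\|n_{\rm sur}\|\le\delta\|r^\star_{t,\rm spk}\|$. The matrix $M$ is the preconditioner that an adaptive method tries to learn. We give it to the optimizer in advance, which only strengthens the lower bounds.

**Definition 3.2. (Optimal Exponent).** Fix $0<\varepsilon\le10^{-3}$, and let $\theta^\star$ denote the minimizer of $f$. Let $\mathcal Q(\chi,\delta,\kappa)$ be the least query budget with which a randomized optimizer, given $M,\chi,\delta$, returns a point satisfying

$$f(\theta)-f(\theta^\star)\le\varepsilon\,[f(0)-f(\theta^\star)]\tag{2}$$

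with probability at least $1/2$, on every instance in every dimension. Let $\nu_-(\chi,\delta)$ and $\nu_+(\chi,\delta)$ be the lower and upper limits of $\log\mathcal Q/\log\kappa$ as $\kappa\to\infty$.

Each error is harmless in isolation.

**Proposition 3.3.** *If $\delta=0$, then $O(\chi\log(1/\varepsilon))$ queries suffice. If $\chi=1$ and $0<\delta<1$, then $\lceil\log(\kappa/\varepsilon)/(2\log(1/\delta))\rceil$ queries suffice. In both cases $\nu_+=0$.*

The main result describes their joint effect. Put

$$\ell=\log(e/\delta),\qquad \nu(\chi,\delta)=\frac{\log(\sqrt\chi\,\ell)}{\log(\chi/\delta^2)}.\tag{3}$$

**Theorem 3.4. (Compounding Law).** *There are absolute constants $c,C>0$ such that, for all $\chi\ge2$ and $0<\delta<1$,*

$$c\,\nu\le\nu_-\le\nu_+\le C\,\nu.$$

*Moreover, as $\delta\to0$, uniformly in $\chi\ge2$,*

$$\nu_\pm=\Big(1+O\Big(\frac{\log\log\ell}{\log\ell}\Big)\Big)\,\nu.\tag{4}$$

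The theorem follows from the two nonasymptotic bounds in Theorems 3.5 and 3.11.

### 3.2. The Errors Compound for Every Optimizer

**Theorem 3.5.** *Let $\chi\ge2$, $0<\delta<1$ and $\kappa\ge1$. For an integer $n\ge2$, put*

$$k=\left\lfloor\frac{\log\kappa}{\log(\chi/\delta^2)+8n/\sqrt\chi+6}\right\rfloor.\tag{5}$$

*There are a matrix $M$ and a distribution over instances on which every randomized optimizer making at most $n^k$ queries violates (2) with probability at least $0.9$. Each objective is quadratic, and its surrogate is a fixed field $(I+E)\nabla f$ with $\|E\|\le\delta$. The conclusion persists if every query also returns the exact value of $f$.*

The proof places the parameters in $k+1$ blocks of increasing curvature. Because the preconditioner is imperfect, progress in one block disturbs the next. The disturbance produces a gradient so large that the surrogate can omit the next useful direction of the first block without violating (1). Uncovering that direction takes $n$ steps of progress in the second block. Each of those steps disturbs a third block, and the costs multiply.

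These instances occur in spiking models. Consider a leaky integrate-and-fire (LIF) neuron with weights $\theta$, leak $\lambda_0\in[0,1]$ and two time steps:

$$U_t=\lambda_0(1-o_{t-1})U_{t-1}+\langle\theta,x_t\rangle+b_t,\qquad o_t=\mathbf 1\{U_t\ge1\},\qquad U_0=o_0=0.$$

A sample consists of inputs $x_1,x_2$, external currents $b_1,b_2$ and a real target $y$. The loss is $\frac12(o_1+o_2-y)^2$. Backpropagation uses the rectangular surrogate derivative $\mathbf 1\{|U_t-1|\le1/2\}$ and does not differentiate the reset factor.

**Proposition 3.6.** *Let $f(\theta)=\frac12\|\theta-\theta^\star\|_H^2$ on $\mathbb R^d$ with $H\succ0$, let $E$ be any matrix, and let $R_0>0$. There is a data distribution such that, for $\|\theta\|\le R_0$, the population loss of the neuron is $\sigma f$ plus a constant and its population surrogate gradient is $\sigma(I+E)\nabla f$. The factor $\sigma>0$ depends only on $d,R_0,\|H\|,\|E\|$.*

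Theorem 3.5 therefore applies to training one LIF neuron from full-batch losses and surrogate gradients, within any prescribed weight bound.

Zhou et al. assume that the optimizer deviation $n_{\rm opt}$ and the surrogate deviation $n_{\rm sur}$ are weakly correlated (their Assumption 3.5). Here $n_{\rm opt}$ is the actual update minus the plain surrogate step, and $n_{\rm sur}$ is the plain surrogate step minus the exact gradient step. Even zero correlation does not prevent compounding.

**Proposition 3.7.** *Consider an optimizer that starts at zero and leaves each coordinate at zero until it receives a nonzero gradient entry there, as AdamW, Lion and AdaS do. With $k$ as in (5), there is an instance on which it violates (2) throughout the first $n^k$ steps, while $\langle n_{\rm opt},n_{\rm sur}\rangle=0$ at each of them.*

### 3.3. NestB: Nested Balancing of Update Components

A preconditioner of condition number well below $\delta^{-2}$ keeps the relative error small. NestB applies such a limited preconditioner to build a surrogate for a smoother objective with the same minimizer, and then repeats the construction.

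For diagonal $N\succ0$, define the Moreau envelope

$$\phi_N(x)=\min_y\Big\{\phi(y)+\tfrac12\|y-x\|_{N^{-1}}^2\Big\}.$$

We use the following standard facts, which come from the optimality condition and the conjugate identity $\phi_N^*=\phi^*+\frac12\|\cdot\|_N^2$. The envelope has the same minimizer as $\phi$, and $(\phi_N)_{N'}=\phi_{N+N'}$. Its gradient $G=\nabla\phi_N(x)$ satisfies $G=\nabla\phi(x-NG)$. For $A\succ0$,

$$\phi\in\mathcal F(A,B)\ \Longrightarrow\ \phi_N\in\mathcal F\big((A^{-1}+N)^{-1},(B^{-1}+N)^{-1}\big).\tag{6}$$

The recursion has unbounded depth, so it cannot afford to lose a constant factor in accuracy at each level. We therefore separate the irreducible error from an excess that extra work can reduce.

**Definition 3.8. (Refinable Oracle).** Let $R,S\succ0$ be diagonal. An $(R,S)$-oracle of cost $Q$ for $\phi$ takes a point $x$ and a tolerance $\rho\in(0,1]$. Using at most $Q/\rho$ queries to the original surrogate, it returns $v$ with

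$$\|v-\nabla\phi(x)\|_R^2\le(1+\rho)\|\nabla\phi(x)\|_S^2.$$

The original surrogate is an $(I,\delta^2I)$-oracle of cost one for $f$.

**Proposition 3.9. (One Stage).** *Let $R,S\succ0$ and $T\succeq0$ be diagonal. Put $W=I+T$, and let $0<\tau\le1/18$ and $Z\ge1$. Suppose that*

$$\phi\in\mathcal F\Big(4TR^{-1},\frac{WR^{-1}}{4\tau^2}\Big),\qquad 3SW\preceq\tau R,\qquad RW\preceq ZS.\tag{7}$$

*Then an $(RW^{-1},S)$-oracle of cost $Q$ for $\phi$ yields an $(R,S)$-oracle for $\phi_{R-S}$ of cost*

$$Q\,\tau^{-1}\big(18+\log(Z/\tau^2)\big).$$

The matrix $S$ is the same on both sides. Replacing $\phi$ by $\phi(R^{1/2}\,\cdot)$ and $S$ by $SR^{-1}$ reduces the statement to $R=I$. Algorithm 1 gives the construction in that case.

---

**Algorithm 1** One stage of NestB, with $R=I$

**Require:** Point $x$, tolerance $\rho$, parameters $S,T,\tau,Z$, a $(W^{-1},S)$-oracle for $\phi$
**Ensure:** Estimate $w$ of $\nabla\phi_{I-S}(x)$

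1. $u\leftarrow x$, $\ w\leftarrow0$, $\ J\leftarrow\lceil\tau^{-1}\log(Z/(\tau^2\rho))\rceil$
2. **for** $j=J-1,\dots,0$ **do**
3. &emsp; $y\leftarrow(1-\tau)u+\tau(x-w)$
4. &emsp; $v\leftarrow$ the oracle's answer at $y$ with tolerance $\rho_j=\min\{1,\frac\rho8(1-\frac\tau2)^{-j}\}$
5. &emsp; $b\leftarrow w+(I-S)^{-1}(y-x)$, $\ s\leftarrow v-w-2Tb$
6. &emsp; $w\leftarrow w+\tau W^{-1}s$, $\ u\leftarrow y-4\tau^2W^{-1}s$
7. **end for**

---

A *round* consists of $m$ nested stages. Choose an integer $m\ge1$ such that $\lambda=\chi^{1/m}$ satisfies

$$128\sqrt\lambda\,\delta^2\le1,\qquad\text{and}\qquad\lambda\ge9\ \text{ if }m\ge2.\tag{8}$$

Define the gain and the cost of a round by

$$K=\frac{\chi}{32\sqrt\lambda\,\delta^2}\ge4\chi,\qquad\Gamma=\sqrt\chi\,(324\,\ell)^m.\tag{9}$$

**Proposition 3.10. (One Round).** *Assume (8). Let $\phi\in\mathcal F(B/\chi,B)$ for a known diagonal matrix $0\prec B\preceq LI$. An $(I,\delta^2I)$-oracle of cost $Q$ for $\phi$ yields an $(I,\delta^2I)$-oracle of cost $\Gamma Q$ for $\phi_N$, where $N$ is an explicit diagonal matrix with*

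$$(K/L)I\preceq N\preceq(3K/L)I.$$

After normalization, a round preconditions with $(I+B/(8\chi))^{-1}$. This matrix acts like the identity on flat coordinates and like a multiple of $B^{-1}$ on sharp ones. Like AdaS, NestB thus balances a plain and an adaptive component, but it does so separately at every scale.

### 3.4. Convergence Analysis

NestB stacks rounds until the envelope is well conditioned, and then runs gradient descent on that envelope.

**Theorem 3.11.** *Let $\chi\ge2$ and assume (8). On every instance, NestB deterministically achieves (2) with*

$$O\Big(\Gamma^{\lceil\log(\chi\kappa)/\log K\rceil}\,\log\frac{\chi\kappa}{\varepsilon}\Big)\tag{10}$$

*surrogate queries. The implied constant is absolute.*

The method needs no loss values, and all its matrix operations are diagonal.

## 4. Comparison With Fixed Blends

Consider the stationary rule

$$m_t=\beta m_{t-1}+(1-\beta)v(\theta_{t-1}),\qquad\theta_t=\theta_{t-1}-Pm_t,\qquad m_0=\theta_0=0,\tag{11}$$

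where $0\le\beta<1$ and $P$ is obtained by applying a positive scalar function to the diagonal of $M$. Both may be tuned using $\chi,\delta,\kappa$. AdaS with its learning rate, preconditioner and balancing weight frozen, and without weight decay, is the case $P=\eta(\alpha M^{-1}+(1-\alpha)I)$.

Call the rule *stable* if its iteration matrix has spectral radius at most one on every quadratic instance with surrogate $(I+E)\nabla f$, $\|E\|\le\delta$.

**Proposition 4.1.** *Let $\chi\ge2$, $0<\delta<1$, $\kappa\ge36/\delta^2$ and $M=\operatorname{diag}(\kappa,\kappa,1)$. Every stable rule (11) needs more than $\delta^2\sqrt\kappa/24$ steps to achieve (2) on some instance.*

*Table 1.* Exponent of $\kappa$ as $\delta\to0$, from Theorem 3.4 and Proposition 4.1.

| Preconditioner error | Optimal exponent, attained by NestB | Fixed blends |
|---|---|---|
| Fixed $\chi\ge2$ | $\sim\dfrac{\log\log(1/\delta)}{2\log(1/\delta)}$ | $\ge1/2$ |
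| $\chi=\delta^{-a}$, $a>0$ | $\to\dfrac a{2a+4}$ | $\ge1/2$ |
| $\log\chi/\log(1/\delta)\to\infty$ | $\to1/2$ | $\ge1/2$ |

In the first two regimes, nesting improves polynomially on every fixed blend. In the third, the preconditioner no longer improves on the square-root dependence that exact-gradient methods achieve without one.

## 5. Conclusion

Surrogate error and preconditioner error compound in a way that no optimizer can remove. Equation (3) gives the optimal exponent, and nested balancing attains it asymptotically.

The results are worst-case statements about strongly convex objectives. The hard spiking data are constructed for the proof. NestB assumes a known preconditioner, has large constants, and has not been tested experimentally. For fixed $\delta$, the exponent is determined only up to an absolute factor. The lower bound covers AdaS with its time-varying coefficients, but we do not determine the exact rate of that method.

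## References

Allen-Zhu, Z. How to make the gradients small stochastically. *NeurIPS*, 2018.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. *FOCS*, 2023.

Gygax, J. and Zenke, F. Elucidating the theoretical underpinnings of surrogate gradient learning in spiking neural networks. *Neural Computation*, 2025. arXiv:2404.14964.

Kornilov, N., et al. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.

Lin, H., Mairal, J., and Harchaoui, Z. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

Moreau, J.-J. Proximité et dualité dans un espace hilbertien. *Bulletin de la SMF*, 1965.

Neftci, E. O., Mostafa, H., and Zenke, F. Surrogate gradient learning in spiking neural networks. *IEEE Signal Processing Magazine*, 2019.

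Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Polyak, B. T. *Introduction to Optimization*. Optimization Software, 1987.

Spielman, D. A. and Teng, S.-H. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

Tyurin, A., Pham, Q., Khrulkov, V., and Oseledets, I. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

Vasin, A. and Gasnikov, A. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

Vasin, A., et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

Yin, P., et al. Understanding straight-through estimator in training activation quantized neural nets. *ICLR*, 2019.

Zhang, Y., et al. Why Transformers need Adam: A Hessian perspective. *NeurIPS*, 2024.

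Zhou, Z., Cao, H., Belatreche, A., et al. AdaS: Adaptive gradient descent for Spiking Transformers. *ICML*, 2026.

# A. Proofs of Propositions and Theorems

## A.1. Proof of Proposition 3.3

Use the step $\theta^+=\theta-M^{-1}v$. If $\delta=0$, this is gradient descent in coordinates where the condition number is $\chi$, so it contracts the objective gap by $1-1/\chi$.

If $\chi=1$, then $f$ is quadratic with Hessian $M$, and $\nabla f(\theta^+)=\nabla f(\theta)-v$. The gradient norm contracts by $\delta$. The gap equals $\frac12\|\nabla f\|_{M^{-1}}^2$, so after $t$ steps it is at most $\kappa\delta^{2t}$ times its initial value. $\square$

## A.2. Proof of Theorem 3.5

**Parameters.** Define $\gamma,q,a,\Lambda$ by

$$\gamma=\frac1{11},\qquad\frac{1+q}{1-q}=\frac{\sqrt\chi}{1.2},\qquad a=\sqrt{1-q^2},\qquad\Lambda=\frac{14\sqrt\chi}{\delta q^{n}}.$$

Since $\chi\ge2$, we have $q>0.08$ and $1-q\ge\chi^{-1/2}$. With $s=\sqrt\chi/1.2$, the quantity $s\log(1/q)=2\sum_{j\ge0}s^{-2j}/(2j+1)$ decreases in $s$ and is below $3$ at $\chi=2$. Hence $\log(1/q)\le4/\sqrt\chi$, and (5) gives $\Lambda^{2k}\le\kappa$.

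**The tree.** A node of depth $j\in\{0,\dots,k\}$ is a word $i_0\cdots i_j$ whose last letter lies in $\{0,\dots,n\}$ and whose other letters lie in $\{1,\dots,n\}$. A node $\alpha$ is *internal* if its depth is below $k$ and its last letter is nonzero. Its children are then $\alpha0,\dots,\alpha n$. Write $\alpha^-$ and $\alpha^+$ for its previous and next siblings, when they exist.

List the $d_0$ nodes in post-order: sibling subtrees appear in increasing order, and each node follows all its descendants. The one-letter node $0$ comes first. The one-letter node $1$ has position greater than $n^k$.

**The objective.** Let $D=\operatorname{diag}(\Lambda^{\operatorname{depth}(\alpha)})$ and $\xi=D\theta$. Define $z=C\xi$ by

$$z_\alpha=\begin{cases}a\xi_\alpha&\text{if }\alpha\text{ ends in }0,\\ \xi_\alpha-q\xi_{\alpha^-}&\text{otherwise.}\end{cases}$$

Define $(\mathcal Pz)_{\alpha0}=z_\alpha$ for internal $\alpha$, with all other entries of $\mathcal Pz$ equal to zero. Then $\|\mathcal P\|\le1$. With $e_0$ the basis vector of node $0$, set

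$$r=(I-\gamma\mathcal P)z-e_0,\qquad f_0(\theta)=\tfrac12\|r\|^2.$$

On each group of siblings, $C^\top C$ is tridiagonal, with diagonal $(1,1+q^2,\dots,1+q^2,1)$ and off-diagonal entries $-q$. By Gershgorin's theorem, the singular values of $C$ lie in $[1-q,1+q]$. Those of $I-\gamma\mathcal P$ lie in $[1-\gamma,1+\gamma]$. Since $(1+\gamma)/(1-\gamma)=1.2$,

$$f_0\in\mathcal F(M_0/\chi,M_0),\qquad M_0=(1+\gamma)^2(1+q)^2D^2.$$

The condition number of $M_0$ is $\Lambda^{2k}\le\kappa$. Also $\min f_0=0$ and $f_0(0)=1/2$.

If $\theta$ is supported on the first $n^k$ nodes, then $\xi_1=0$. Using $a^2+q^2=1$, we obtain

$$f_0(\theta)\ge\tfrac12\big[(a\xi_0-1)^2+q^2\xi_0^2\big]\ge q^2f_0(0).\tag{12}$$

**The surrogate.** We have $\nabla f_0=DC^\top y$, where $y=(I-\gamma\mathcal P^\top)r$. For internal $\alpha$, telescoping gives

$$h_\alpha:=r_{\alpha0}+a\sum_{i=1}^nq^{-i}r_{\alpha i}=aq^{-n}\xi_{\alpha n}-\gamma z_\alpha.\tag{13}$$

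As a linear form in the children's residuals, $h_\alpha$ has norm $q^{-n}$, because $1+a^2\sum_{i=1}^nq^{-2i}=q^{-2n}$.

Put $c_\alpha=h_\alpha/\gamma+\gamma r_{\alpha0}$ for internal $\alpha$, and $c_\alpha=0$ otherwise. Define

$$v_0(\theta)=D(C^\top y+c).$$

Different nodes have disjoint sets of children, which lie one level deeper. Thus $\|Dc\|\le12q^{-n}\Lambda^{-1}\|Dr\|$. Since $D$ commutes with $C^\top$ and $\|D\mathcal P^\top r\|\le\|Dr\|$,

$$\|\nabla f_0\|\ge(1-q)(1-\gamma)\|Dr\|\ge\frac{10}{11\sqrt\chi}\|Dr\|.$$

Therefore $\|v_0-\nabla f_0\|\le\delta\|\nabla f_0\|$. The vector $c$ is linear in $r$, and $r$ is an invertible linear function of $\nabla f_0$. Hence $v_0=(I+E_0)\nabla f_0$ for a fixed matrix with $\|E_0\|\le\delta$.

**One new coordinate per query.** We claim that, for every $s\ge0$,

$$\theta\text{ supported on the first }s\text{ nodes}\ \Longrightarrow\ v_0(\theta)\text{ supported on the first }s+1\text{ nodes}.\tag{14}$$

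It suffices to show that, for $\alpha\ne0$, the entry $(C^\top y+c)_\alpha$ is a linear form in the coordinates of $\xi$ at the predecessor of $\alpha$ and at later nodes.

This entry contains the term $-qy_{\alpha^+}$ when $\alpha^+$ exists. That term involves only $\xi_\alpha$, $\xi_{\alpha^+}$ and possibly $\xi_{\alpha^+0}$, none of which precedes $\alpha$. The rest of the entry is as follows.

- If $\alpha$ is internal, its predecessor is $\alpha n$. Here $y_\alpha=z_\alpha-\gamma r_{\alpha0}$, so (13) gives $y_\alpha+c_\alpha=aq^{-n}\xi_{\alpha n}/\gamma$.
- If $\alpha=\beta0$, its predecessor is $\beta^-$. The rest is $ay_\alpha=a[a\xi_\alpha-\gamma(\xi_\beta-q\xi_{\beta^-})]$, and $\beta$ follows $\alpha$.
- If $\alpha$ has depth $k$ and a nonzero last letter, its predecessor is $\alpha^-$. The rest is $y_\alpha=\xi_\alpha-q\xi_{\alpha^-}$.

This proves (14).

**Arbitrary optimizers.** Write $f_0(\theta)=\frac12\|\theta-\theta_0^\star\|_H^2$. Let $t=n^k$ and $w=20(t+1)d_0$, and fix a unit vector $u\in\mathbb R^w$. For $X\in\mathbb R^{d_0\times w}$, put

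$$F(X)=\tfrac12\|H^{1/2}(X-\theta_0^\star u^\top)\|_{\rm F}^2,\qquad V(X)=(I+E_0)H(X-\theta_0^\star u^\top).$$

Split the matrix space into blocks according to the depth of the row. Let $O$ act on these blocks by independent Haar orthogonal maps. The random instance is

$$f=F\circ O,\qquad v=O^\top\circ V\circ O.$$

The preconditioner $M:X\mapsto M_0X$ is scalar on each block, so it commutes with $O$. Every such instance is therefore admissible for the same $M$.

Fix the optimizer's random seed and treat its output as query $t+1$. We sample $O$ as it is needed. In each block, maintain a subspace on which $O$ is known, together with its image. Conditional on this information, the map between the orthogonal complements is Haar distributed. The following procedure therefore has the correct law.

- To evaluate $O$ on a query, in each block send its new direction, if any, to the normalized projection of a fresh Gaussian vector onto the complement of the known image. The known image grows by the span of that Gaussian.
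- To evaluate $O^\top$ on $V(X)$, add each block of $V(X)$ to the known image. Give any new direction a uniformly random unit preimage orthogonal to the known domain.

The value of $f$ is determined after the first operation, so returning it reveals nothing more about $O$.

Draw the Gaussians for the first operation in advance, as the blocks of $t+1$ independent Gaussian $d_0\times w$ matrices. Let $\mathcal Z\subseteq\mathbb R^w$ be the span of their rows. Define

$$\mathcal K_s=\{xu^\top+Y:\ x\text{ is supported on the first }s\text{ nodes, and the rows of }Y\text{ lie in }\mathcal Z\}.$$

This subspace is invariant under the block projections. By (14), $V(\mathcal K_s)\subseteq\mathcal K_{s+1}$. By induction, the known images lie in $\mathcal K_s$ after $s$ queries. The image of the output therefore has the form $xu^\top+Y\in\mathcal K_t$.

Project its rows onto $\mathcal Z^\perp$ and apply (12). This gives

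$$f(\text{output})\ge f_0(x)\,\|\Pi_{\mathcal Z^\perp}u\|^2\ge q^2f(0)\,\|\Pi_{\mathcal Z^\perp}u\|^2.$$

The law of $\mathcal Z$ is rotation invariant and $\dim\mathcal Z\le w/20$. Hence $\mathbb E\|\Pi_{\mathcal Z}u\|^2\le1/20$. By Markov's inequality, the last factor above is at least $1/2$ with probability at least $0.9$. Since $\min f=0$ and $q^2/2>10^{-3}$, condition (2) then fails. $\square$

## A.3. Proof of Proposition 3.6

Let $a$ be uniform on the $d$ columns of $\sqrt{\sigma d/4}\,H^{1/2}$, so that $\mathbb E[aa^\top]=\sigma H/4$. Let $\zeta$ be independent and uniform on $[-1/4,1/4]$. Take

$$x_1=(I+2E)a,\qquad x_2=a-\lambda_0x_1,\qquad b_1=\tfrac34,\qquad b_2=1-\tfrac34\lambda_0-\zeta,$$

$$y=\tfrac12+2\langle\theta^\star,a\rangle-2\zeta.$$

Choose $\sigma$ so that $R_0(1+2\|E\|)\sqrt{\sigma d\|H\|/4}<1/4$. For $\|\theta\|\le R_0$ we then have $U_1\in(1/2,1)$, so $o_1=0$ and $U_2=1+\langle\theta,a\rangle-\zeta$. Both surrogate derivatives equal one, and $o_2=\mathbf 1\{\zeta\le\langle\theta,a\rangle\}$.

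The loss is $\frac12o_2(1-2y)+\frac12y^2$. Up to terms independent of $\theta$, its mean over $\zeta$ is

$$4\int_{-1/4}^{\langle\theta,a\rangle}(\zeta-\langle\theta^\star,a\rangle)\,d\zeta=2\langle\theta-\theta^\star,a\rangle^2+\text{const}.$$

Averaging over $a$ gives $\sigma f$ plus a constant.

The sample surrogate gradient is $(o_2-y)(x_1+\lambda_0x_1+x_2)=2(o_2-y)(I+E)a$. Since $\mathbb E_\zeta[o_2-y]=2\langle\theta-\theta^\star,a\rangle$, its mean is $\sigma(I+E)H(\theta-\theta^\star)$. $\square$

## A.4. Proof of Proposition 3.7

Use $f_0$ from Appendix A.2. At step $s$, return the exact gradient restricted to the first $s$ nodes. By induction, the query at that step is supported on the first $s-1$ nodes.

By (14), $v_0$ at this query is supported on the first $s$ nodes. Among vectors with that support, the restricted gradient is closest to $\nabla f_0$. Since $v_0$ satisfies (1), so does the restricted gradient.

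The update and the surrogate step are supported on the first $s$ nodes, while the surrogate error is supported on the others. Hence $\langle n_{\rm opt},n_{\rm sur}\rangle=0$. Inequality (12) applies throughout the first $n^k$ steps. $\square$

## A.5. Proof of Proposition 3.9

As noted after the statement, we may assume $R=I$. Put $N=I-S$, $G=\nabla\phi_N(x)$ and $p=x-NG$, so that $\nabla\phi(p)=G$. By (7), $\frac{53}{54}I\preceq N\preceq I$. Write $\|\cdot\|_*=\|\cdot\|_{W^{-1}}$, and define

$$\psi(y)=\phi(y)-\phi(p)-\langle G,y-p\rangle\ge0,\qquad\Phi=2\psi(u)+\|w-G\|_W^2-\|G\|_S^2.$$

We show that an iteration with tolerance $\rho_j$ satisfies

$$\Phi^+\le(1-\tau)\Phi+2\tau\rho_j\|G\|_S^2.\tag{15}$$

For this iteration, set

$$\Delta=\nabla\phi(y)-G,\qquad e=v-\nabla\phi(y),\qquad\omega=w-G,\qquad d=N^{-1}(y-p).$$

Then $\nabla\psi(y)=\Delta$, $b=\omega+d$, and $s=\Delta+e-\omega-2Tb$.

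**Bounding the objective term.** Convexity gives $\psi(y)\le\psi(u)+\langle\Delta,y-u\rangle$. The lower curvature bound gives

$$2\psi(y)\le2\langle\Delta,y-p\rangle-4\|Nd\|_T^2\le2\langle\Delta,y-p\rangle-3\|d\|_T^2.$$

Combine these with weights $1-\tau$ and $\tau$. Since $y-(1-\tau)u-\tau p=\tau(x-w-p)=-\tau(\omega+SG)$,

$$2\psi(y)\le2(1-\tau)\psi(u)-\tau\big[2\langle\Delta,\omega\rangle+2\langle\Delta,SG\rangle+3\|d\|_T^2\big].\tag{16}$$

The upper curvature bound, applied to $u^+=y-4\tau^2W^{-1}s$, gives

$$2\psi(u^+)\le2\psi(y)+4\tau^2\big(\|s-\Delta\|_*^2-\|\Delta\|_*^2\big).\tag{17}$$

**Bounding the oracle error.** The oracle guarantees $\|e\|_*^2\le(1+\rho_j)\|G+\Delta\|_S^2$. Expand $\|G+\Delta\|_S^2$ exactly, and bound its multiple by $\rho_j$ by $2\rho_j(\|G\|_S^2+\|\Delta\|_S^2)$. Using $\rho_j\le1$ and $3S\preceq\tau W^{-1}$, we get

$$-2\langle\Delta,SG\rangle\le(1+2\rho_j)\|G\|_S^2+\tau\|\Delta\|_*^2-\|e\|_*^2.\tag{18}$$

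**Bounding the estimate.** The update of $w$ gives

$$\|\omega^+\|_W^2=\|\omega\|_W^2+2\tau\langle s,\omega\rangle+\tau^2\|s\|_*^2.\tag{19}$$

Let $\Sigma=\|e-W\omega\|_*^2+2\|b\|_T^2+\|d\|_T^2$. Expanding with $b=\omega+d$ and $W=I+T$ verifies the identity

$$2\langle s-\Delta,\omega\rangle-\|e\|_*^2-3\|d\|_T^2=-\|\omega\|_W^2-\Sigma.\tag{20}$$

Combining (16)–(20) yields

$$\Phi^+\le(1-\tau)\Phi+2\tau\rho_j\|G\|_S^2-\tau\Sigma+\tau^2\big[\|s\|_*^2+4\|s-\Delta\|_*^2-3\|\Delta\|_*^2\big].$$

The bracket is at most $6\|s-\Delta\|_*^2$, because $\|s\|_*^2\le2\|\Delta\|_*^2+2\|s-\Delta\|_*^2$. Also

$$s-\Delta=(e-W\omega)-Tb-Td.$$

Since $T^2W^{-1}\preceq T$, this implies $\|s-\Delta\|_*^2\le3\Sigma$. Finally $18\tau^2\le\tau$, which proves (15).

**Accuracy and cost.** Initially $u=x$ and $w=0$, so

$$\Phi\le\frac{\|NG\|_W^2}{4\tau^2}+\|G\|_W^2\le\frac Z{2\tau^2}\|G\|_S^2.$$

Iterate (15), using the choice of $J$ and $1-\tau\le(1-\tau/2)^2$. The final potential is at most

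$$\Big[\frac\rho2+\frac{\tau\rho}4\sum_{j\ge0}(1-\tau/2)^j\Big]\|G\|_S^2=\rho\|G\|_S^2.$$

Since $\psi\ge0$ and $W\succeq I$, the output satisfies $\|w-G\|^2\le(1+\rho)\|G\|_S^2$.

The number of original queries is at most

$$Q\sum_{j<J}\frac1{\rho_j}\le Q\Big(J+\frac{16}{\tau\rho}\Big)\le\frac{Q}{\tau\rho}\big(18+\log(Z/\tau^2)\big).\qquad\square$$

## A.6. Proof of Proposition 3.10

Multiplying $\phi$ by a constant, we may assume $L=2K$. Put

$$T=\frac B{8\chi},\qquad W=I+T,\qquad\tau=\frac1{18\sqrt\lambda},\qquad Z=\delta^{-4},\qquad t_i=\lambda^{i-m}.$$

By (8) and (9), $W\preceq(64\sqrt\lambda\,\delta^2)^{-1}I$. Consequently,

$$3\delta^2W\preceq\tau I,\qquad W^{-1}\preceq W\preceq Z\delta^2I.\tag{21}$$

Stage $i$ takes an envelope with parameter

$$N_i=t_i(W^{-1}-\delta^2I)\quad(i<m),\qquad N_m=(1-\delta^2)I.$$

For $i<m$, we have $\frac12t_iW^{-1}\preceq N_i\preceq t_iW^{-1}$.

The function entering any stage $i$ has curvature at most

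$$8W/t_{i-1}\preceq W/(4\tau^2t_i).\tag{22}$$

For $i=1$, this follows from $B\preceq8\chi W$ and $t_0=1/\chi$. For $i>1$, it follows from (6), which bounds the curvature by $N_{i-1}^{-1}$.

**Stages $1,\dots,m-1$.** The given oracle is also a $(W^{-1},\delta^2I)$-oracle. Multiplying both matrices of an oracle by the same scalar does not change its guarantee. Apply Proposition 3.9 with $R=t_iW^{-1}$, $S=t_i\delta^2I$, and zero in place of its matrix $T$. Conditions (7) follow from (21) and (22). The output is again a $(W^{-1},\delta^2I)$-oracle, now for the next envelope.

**Stage $m$.** By (8), $\sum_{1\le i<m}t_i\le1/8$. Hence

$$\sum_{i<m}N_i\preceq\tfrac18W^{-1}\preceq\chi B^{-1}.$$

By (6), the function entering the last stage has curvature at least $B/(2\chi)=4T$. Apply Proposition 3.9 with $R=I$, $S=\delta^2I$ and the present $T$. The remaining conditions again follow from (21) and (22).

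The output is an $(I,\delta^2I)$-oracle for $\phi_N$, where $N=\sum_iN_i$. We have $\frac12I\preceq N\preceq\frac98I$, which is within the claimed range because $K/L=1/2$.

**Cost.** By (8), $\tau^{-2}=324\lambda\le\delta^{-4}$. Each stage therefore multiplies the cost by at most

$$18\sqrt\lambda\,\big(18+8\log(1/\delta)\big)\le324\sqrt\lambda\,\ell.$$

The product over the $m$ stages is at most $\Gamma$. $\square$

## A.7. Proof of Theorem 3.11

Normalize $\|M\|=1$, so that $f\in\mathcal F((\chi\kappa)^{-1}I,I)$.

Suppose that a round starts from $\phi\in\mathcal F(B/\chi,B)$ with $B\preceq LI$. By (6), its output lies in $\mathcal F(B'/\chi,B')$, where $B'=(B^{-1}+N)^{-1}\preceq(L/K)I$. We can therefore apply Proposition 3.10 repeatedly, with $L=1,K^{-1},K^{-2},\dots$

After $k=\lceil\log(\chi\kappa)/\log K\rceil$ rounds, we have an $(I,\delta^2I)$-oracle of cost $\Gamma^k$ for an envelope $f_N$ with

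$$K^kI\preceq N\preceq3\sum_{j=1}^kK^jI\preceq4K^kI.$$

Since $\chi\kappa\le K^k$, (6) gives $f_N\in\mathcal F(K^{-k}I/5,K^{-k}I)$.

Call this oracle with tolerance one, and iterate $\theta^+=\theta-K^kv$ from zero. The exact gradient map is $4/5$-Lipschitz and fixes $\theta^\star$. The oracle error changes the step by at most

$$\sqrt2\,\delta K^k\|\nabla f_N(\theta)\|\le\tfrac18\|\theta-\theta^\star\|,$$

where we used $\delta^2\le1/128$. Each iteration thus contracts the distance to $\theta^\star$ by $37/40$.

After $O(\log(\chi\kappa/\varepsilon))$ iterations, $\|\theta-\theta^\star\|^2\le\varepsilon\|\theta^\star\|^2/(\chi\kappa)$. The curvature bounds on $f$ then give (2). $\square$

## A.8. Proof of Theorem 3.4

Theorems 3.5 and 3.11 give

$$\nu_-\ge\frac{\log n}{\log(\chi/\delta^2)+8n/\sqrt\chi+6},\qquad\nu_+\le\frac{\log\Gamma}{\log K},\tag{23}$$

for every integer $n\ge2$ and every $m$ satisfying (8). Note that $\log(\chi/\delta^2)\ge2(\ell-1)$. All estimates below are uniform in $\chi\ge2$.

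**Small $\delta$, lower bound.** Take $n=\lceil\sqrt\chi\,\ell/\log\ell\rceil$. The numerator in (23) is at least

$$\log(\sqrt\chi\,\ell)-\log\log\ell\ge\Big(1-\frac{\log\log\ell}{\log\ell}\Big)\log(\sqrt\chi\,\ell).$$

The denominator is $(1+O(1/\log\ell))\log(\chi/\delta^2)$.

**Small $\delta$, upper bound.** Take $m=\lceil\log\chi/\sqrt\ell\,\rceil$. Then $\lambda\le e^{\sqrt\ell}$, and $\lambda\ge e^{\sqrt\ell/2}$ if $m\ge2$. Thus (8) holds once $\ell$ exceeds an absolute constant. Moreover,

$$\log\Gamma\le\tfrac12\log\chi+\Big(1+\frac{\log\chi}{\sqrt\ell}\Big)\log(324\ell)=\big(1+O(1/\log\ell)\big)\log(\sqrt\chi\,\ell),$$

$$\log K\ge\log(\chi/\delta^2)-\tfrac12\sqrt\ell-\log32=\big(1-O(\ell^{-1/2})\big)\log(\chi/\delta^2).$$

This proves (4). It also proves the constant-factor bounds for $\delta\le\delta_0$, where $\delta_0>0$ is a sufficiently small absolute constant.

**The remaining range.** For $\delta>\delta_0$, take $n=\lceil\sqrt\chi\rceil$ in (23). Both $\nu_-$ and $\nu$ are at least

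$$\frac{\frac12\log\chi}{\log\chi+2\log(1/\delta_0)+22},$$

which is bounded below by a positive absolute constant. Also $\nu\le1/2$, because $\log\ell\le\log(1/\delta)$.

Gradient descent with step size $(1-\delta)/((1+\delta)^2\|M\|)$ contracts the objective gap by $1-(1-\delta)^2/((1+\delta)^2\chi\kappa)$. Hence $\nu_+\le1$, which completes the proof. $\square$

## A.9. Proof of Proposition 4.1

Write $P=\operatorname{diag}(p_1,p_1,p_2)$. On an instance with Hessian $H$, each eigenvalue $\zeta$ of $P(I+E)H$ contributes the characteristic roots of

$$r^2-\big(1+\beta-(1-\beta)\zeta\big)r+\beta=0.$$

Two numbers in the closed unit disk with product $\beta$ have a sum whose real part is at most $1+\beta$ and whose imaginary part has modulus at most $1-\beta$. Stability therefore implies

$$\operatorname{Re}\zeta\ge0,\qquad|\operatorname{Im}\zeta|\le1.\tag{24}$$

First take $H=M$ and $E=\delta(e_2e_1^\top-e_1e_2^\top)$. The eigenvalues include $p_1\kappa(1\pm i\delta)$, so $p_1\kappa\le1/\delta$.

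Next take $E=-\delta e_3e_1^\top$. Let $H$ agree with $M$ except on coordinates $1$ and $3$, where its block is

$$\frac14\begin{pmatrix}3\kappa&\sqrt\kappa\\\sqrt\kappa&3\end{pmatrix}.$$

Then $M/2\preceq H\preceq M$. By (24), the corresponding block of $P(I+E)H$ has nonnegative trace, so $p_2(\delta\sqrt\kappa-3)\le3p_1\kappa$. Since $\delta\sqrt\kappa\ge6$, we obtain $p_2\le6/(\delta^2\sqrt\kappa)$.

Finally take $H=M$, $E=0$ and $\theta^\star=e_3$, so that only the third coordinate moves. For $t\le\delta^2\sqrt\kappa/24$, we have $tp_2\le1/4$. Induction gives $\|m_t\|\le3/2$ and $\|\theta_t\|\le\frac32tp_2\le3/8$. The objective gap is therefore still at least $25/64$ of its initial value. $\square$
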